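# A Tight Theory of $k$-Wise Coefficients for Offline Decision Making

Claude

*Autonomous unpublished manuscript*

## Abstract

Mao and Zhang (2024) bound the risk of offline decision making from both sides by the Offline Estimation Coefficient (OEC). For $m$ models and accuracy $\varepsilon$, the OEC determines the sample complexity up to a factor $\varepsilon^{-1}\log m$. This paper shows that this factor is optimal among all coefficients that compare data distributions $k$ at a time, even for $k=\sqrt m$. We then determine the gain available when the decision space is small. Over a wide range of $k$, the optimal factor is $\min\{D,\varepsilon^{-1}\}\log m/\log k$ with $D$ decisions, and $\log m/\log k$ for off-policy evaluation (OPE). The lower bounds come from pairs of problems whose $k$-model subproblems are exactly equivalent, although one problem is solved by a single sample and the other is hard. The upper bounds come from a new algorithm, whose analysis shows that hard problems have small hard subproblems.

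## 1 Introduction

In *offline decision making*, a learner chooses a decision from logged data that may be only loosely related to its loss. Mao and Zhang (2024) formalize this as Decision Making with Offline Feedback (DMOF) and propose the OEC as a measure of learnability.

Their upper and lower bounds differ in two ways. The upper bound contains $\log m$, and the two bounds use different penalty parameters. Their Section 6.2 notes that the online analogue of this mismatch is unresolved. The OEC sees the data only through distances between pairs of models, so we ask:

> *Can the mismatch be removed by a better divergence, or by comparing many models at once?*

A second question concerns how lower bounds are proved. The usual method selects some models and shows that the resulting subproblem is hard.

> *How much of the hardness of a problem can always be witnessed by $k$ models?*

Our contributions are the following.

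1. **An algorithm (Theorem 1).** Truncated Likelihood Minimax (TLM) solves a problem whenever all its $k$-model subproblems are easy. Consequently, every OPE problem has a $k$-model subproblem that retains an $\Omega(\log k/\log m)$ fraction of its sample complexity.
2. **Lower bounds (Theorems 2–4).** We construct three pairs of problems that no comparison of $k$ models can tell apart.
3. **A tight characterization (Theorem 5).** The two sides match up to universal constants, as summarized below.

| Decisions | Range of $k$ | Optimal gap | Attained by |
|---|---|---|---|
| Any finite set | $2\le k\le\sqrt m$ | $\dfrac{\log m}{\varepsilon}$ | OEC |
| At most $D$ | $\left(\frac{8\log(mD)}{\varepsilon}\right)^2\le k\le m^{1/(14\log_2(1/\varepsilon))}$ | $\min\{D,\varepsilon^{-1}\}\dfrac{\log m}{\log k}$ | Hardest $k$-model subproblem |
| OPE | $64/\varepsilon^2\le k\le m$ | $\dfrac{\log m}{\log k}$ | Hardest $k$-model subproblem |

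### 1.1 Organization of This Paper

Section 2 recalls DMOF and the OEC, and Section 3 defines $k$-wise coefficients. Section 4 presents TLM. Section 5 gives the lower bounds and compares them with the upper bounds. The appendices contain the proofs and an extension to interactive problems.

### 1.2 Related Works

**Limits of pairwise coefficients.** The closest work is Foster, Foster, Golowich and Rakhlin (2023). For interactive problems with hidden rewards, they construct instances with the same values and pairwise $f$-divergences but polynomially different risks. We owe to them the idea of ruling out a whole family of coefficients with two instances. Our instances agree on all $k$-model subproblems, and our separations are tight jointly in $m$, $\varepsilon$, $k$ and $D$.

**Works related to DEC.** The OEC adapts the Decision-Estimation Coefficient (DEC) of Foster et al. (2021). Chen et al. (2024) unify the DEC lower bound with the Fano, Assouad and Le Cam methods. For convex Gaussian offline bandits, Di et al. (2026) prove a tight logarithmic gap for a particular offline DEC and give a sharper coefficient. Pairwise distances determine a Gaussian shift experiment, so our obstruction does not arise in their setting.

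**Two-point methods.** The testing theory of Le Cam (1973) and Birgé (1983) shows that two-point bounds for estimation are tight up to an entropy factor. Corollary 1 is a $k$-point counterpart.

**Techniques.** Our subsampling step combines soft covering (Wyner, 1975; Han and Verdú, 1993) with sparse strategies for games (Althöfer, 1994; Lipton and Young, 1994). Sequential mixtures follow Yang and Barron (1999). The fact that likelihood ratios above $K$ can be controlled with a $1/\log K$ saving appears in Chen et al. (2025). Two of our constructions use moment matching, as in support-size estimation (Raskhodnikova et al., 2009; Wu and Yang, 2019).

## 2 Preliminaries on DMOF and the OEC

We consider DMOF with i.i.d. data. A *problem* consists of:

- a class $\mathcal M$ of at most $m$ models;
- a distribution $P_M$ on a finite set $\mathcal X$ for each $M\in\mathcal M$;
- a decision space $\Pi$ and a loss $L:\mathcal M\times\Pi\to[0,1]$, extended linearly to randomized decisions.

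A sample may be a whole trajectory, and no bound depends on $|\mathcal X|$. The space $\Pi$ is finite, except in *OPE problems*. There $\Pi=[0,1]$ and $L(M,\pi)=|J(M)-\pi|$ for a value $J(M)\in[0,1]$.

For $S\subseteq\mathcal M$, the minimax risk over randomized rules $\delta$ is
$$R_N(S)=\min_\delta\max_{M\in S}\mathbb E_{Y\sim P_M^N}L(M,\delta(Y)).$$
Write $R_N=R_N(\mathcal M)$. The *sample complexity* $N^\star(\varepsilon)$ is the least $N\ge1$ with $R_N\le\varepsilon$, or $\infty$ if there is none.

Let $\mathsf H^2(P,Q)=\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$. The OEC for $n$ samples and a reference set $A\subseteq\Delta(\mathcal X^n)$ is
$$\mathrm{OEC}^n_\lambda(A)=\max_{\rho\in A}\min_{p\in\Delta(\Pi)}\max_{M\in\mathcal M}\big[L(M,p)-\lambda\mathsf H^2(\rho,P_M^n)\big].$$
We omit $A$ when $A=\{P_M^n\}_{M\in\mathcal M}$. The following is an i.i.d. form of Theorems 3 and 4 of Mao and Zhang (2024).

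**Proposition 1.** *For all $n,T\ge1$,*
$$R_n\ge\tfrac13\,\mathrm{OEC}^n_4,\qquad R_{nT}\le \mathrm{OEC}^n_4+\frac{8\log(em)}{T}.$$

## 3 Framework: $k$-Wise Coefficients

**Definition 1 (Twins).** Consider two problems with the same $\mathcal M,\Pi,L$ and data distributions $(P_M)$ and $(P'_M)$. They are *$k$-twins* if, for every $S\subseteq\mathcal M$ with $|S|\le k$, some Markov kernel maps $P_M$ to $P'_M$ for all $M\in S$, and another maps $P'_M$ to $P_M$ for all $M\in S$.

Thus the restrictions to any $k$ models are equivalent experiments in the sense of Blackwell (1953). Applying the kernels to each sample gives equivalence at every sample size.

**Definition 2 (Coefficient and gap).** Fix $\varepsilon$ and a family of problems. A *$k$-wise coefficient* is any map $\Phi$ from the family to $[1,\infty]$ that takes equal values on $k$-twins. It has *gap* $G$ if every problem in the family satisfies
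$$\Phi\le N^\star(\varepsilon)\qquad\text{and}\qquad N^\star(16\varepsilon)\le G\,\Phi.$$
Let $\Gamma_k$ be the infimum of the gaps of all $k$-wise coefficients.

A coefficient may use the entire loss function and unlimited computation. Only its access to the data distributions is restricted.

**Example 1 (OEC).** By data processing, every $f$-divergence between two models is the same in $2$-twins. Hence $\Phi=\min\{n\ge1:\mathrm{OEC}^n_4\le3\varepsilon\}$ is $2$-wise. By Proposition 1, it has gap $\lceil8\log(em)/\varepsilon\rceil$.

Allowing arbitrary references also gives a $2$-wise quantity. The minimax theorem and Cauchy–Schwarz yield
$$\mathrm{OEC}^n_\lambda(\Delta(\mathcal X^n))=\max_{\nu\in\Delta(\mathcal M)}\Big[\min_\pi\mathbb E_\nu L(M,\pi)-2\lambda+2\lambda\big\|\mathbb E_\nu\sqrt{P_M^n}\big\|_2\Big],$$
and the norm is determined by pairwise Hellinger distances.

**Example 2 (Hardest subproblem).** Define
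$$R_N^{(k)}=\max_{|S|\le k}R_N(S),\qquad N_k(\varepsilon)=\min\{N\ge1:R_N^{(k)}\le\varepsilon\}.$$
Then $N_k(\varepsilon)$ is $k$-wise and is at most $N^\star(\varepsilon)$. It is the best lower bound that any argument based on $k$ hypotheses can prove.

## 4 Algorithm: Truncated Likelihood Minimax (TLM)

Fix $k\ge2$ and set $K=4\sqrt k$. Split $nT$ samples into blocks $Y_1,\dots,Y_T\in\mathcal X^n$. For $t=1,\dots,T$, TLM does the following.

1. Form $Q_t=\sum_M\mu_t(M)P_M^n$, where $\mu_t$ is the posterior given $Y_1,\dots,Y_{t-1}$ under the uniform prior.
2. Compute
$$\delta_t\in\arg\min_\delta\max_{M\in\mathcal M}\sum_y P_M^n(y)\,\mathbf 1\{P_M^n(y)\le KQ_t(y)\}\,L(M,\delta(y)).\tag{1}$$
3. Draw $\pi_t\sim\delta_t(Y_t)$.

TLM then combines $\pi_1,\dots,\pi_T$ by one of three rules:

- **(a)** Output their empirical distribution.
- **(b)** With at most $D$ decisions, subtract $T/(2D)$ from the count of each decision, take positive parts, and normalize.
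- **(c)** For OPE, output their median.

The truncation in (1) separates two cases. Where likelihood ratios are below $K$, a random sample of $k$ models represents the whole class, so the value of (1) is small. Where the true model's ratio exceeds $K$, its posterior weight grows by a factor $K$. This can happen only about $\log m/\log k$ times.

### 4.1 Guarantee of TLM

**Theorem 1.** *Let $c_\Pi=\log D$ for problems with at most $D$ decisions, and $c_\Pi=1$ for OPE. Put*
$$r=2R_n^{(k)}+\frac{8c_\Pi}{\sqrt k}.$$
*Under every model, the expected loss of TLM with the respective rule is at most*
$$\text{(a)}\ \ r+\frac{2\log m}{T\log k},\qquad\text{(b)}\ \ 2r+\sqrt m\,k^{-T/(8D)},\qquad\text{(c)}\ \ 4r+\sqrt m\,k^{-T/16}.$$

**Corollary 1 (Hard subproblems).** *Let $\varepsilon\le1$ and $k\le m$. If there are at most $D$ decisions, $D\ge2$, and $k\ge(8\log D/\varepsilon)^2$, then*
$$N^\star(7\varepsilon)\le9\min\{D,\varepsilon^{-1}\}\frac{\log m}{\log k}\,N_k(\varepsilon).$$
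*For OPE with $k\ge64/\varepsilon^2$,*
$$N^\star(13\varepsilon)\le17\,\frac{\log m}{\log k}\,N_k(\varepsilon).$$

**Remark 1.** No coverage, convexity or bounded likelihood ratio is assumed. For fixed $\varepsilon$ and large $m$, every OPE problem therefore contains $m^{0.01}$ models that witness its sample complexity, up to constant factors in the sample size and accuracy.

## 5 Lower Bounds via Twin Problems

In each theorem below, $m\ge2$ is a power of two. We write $R'_N$ for the risk of the easy twin and $R_N$ for that of the hard twin.

The first pair has a large decision space. Each sample eliminates about a $\gamma$ fraction of the models. In the easy twin, the eliminated set also names a decision that is safe for all remaining models.

**Theorem 2.** *Let $2\le k\le m$, and let $\gamma\in(0,1/2]$ with $\gamma m$ an integer. There are $k$-twins with $m$ models and at most $m^k$ decisions such that*
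$$R'_1\le\frac4{\gamma m},\qquad R_N\ge\frac\gamma4-\frac{k\log m}{m(1-\gamma)^N}\quad\text{for all }N.$$

The second pair has two decisions. A sample is a list of candidates containing the true model. Moment matching hides from any $k$ models whether this list is usually a singleton.

**Theorem 3.** *For every $k\ge2$, there are $k$-twins with $m$ models and two decisions such that*
$$R'_N\le k^{-N},\qquad R_N\ge\frac14-\frac{k^{4N}}m\quad\text{for all }N.$$
*The same holds for a pair of OPE problems.*

The third pair gives the joint dependence on $k$ and the number of decisions.

**Theorem 4.** *Let $k\ge2$, let $d\ge2$ be a power of two, and suppose $m\ge k^{14\log_2d}$. There are $k$-twins with $m$ models and $d$ decisions such that*
$$R'_1\le\frac1k,\qquad R_N\ge\frac1{16d}\quad\text{for all }N\le\min\Big\{k,\frac{d\log m}{84\log k}\Big\}.$$

### 5.1 Comparing the Upper and Lower Bounds

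We write $\asymp$ for equality up to universal constant factors.

**Theorem 5.** *Let $\varepsilon\le2^{-10}$, let $m$ be a power of two, and consider problems with at most $m$ models.*

1. *For arbitrary finite decision spaces, if $m\ge\varepsilon^{-8}$ and $2\le k\le\sqrt m$, then*
$$\Gamma_k\asymp\frac{\log m}{\varepsilon}.$$
2. *For at most $D$ decisions, $D\ge2$, if $(8\log(mD)/\varepsilon)^2\le k\le m^{1/(14\log_2(1/\varepsilon))}$, then*
$$\Gamma_k\asymp\min\{D,\varepsilon^{-1}\}\frac{\log m}{\log k}.$$
3. *For OPE, if $64/\varepsilon^2\le k\le m$, then*
$$\Gamma_k\asymp\frac{\log m}{\log k}.$$

By part 1, both the factor $\log m$ and the factor $1/\varepsilon$ are necessary, and they multiply. The OEC compares only pairs, yet its worst-case gap is within a constant of that of the best coefficient comparing $\sqrt m$ models at a time.

**Remark 2 (The threshold on $k$).** Theorem 2 uses at most $m^k$ decisions. Under the conditions of part 1, the gap therefore remains of order $\varepsilon^{-1}\log m$ with $D$ decisions whenever $k\le\log D/\log m$. So Corollary 1 needs a threshold that grows with $D$.

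**Remark 3 (Observed losses and coverage).** Append to each sample a uniform decision $a$ and a Bernoulli loss of mean $\eta L(M,a)$, and score decisions by $\eta L$. This gives an offline bandit with side observations and uniform logging, and twins remain twins.

The new risk lies between $(1-\eta)^N\eta R_N$ and $\eta R_N$. For the upper bound, ignore the appended data. For the lower bound, note that its law dominates $(1-\eta)\,\mathrm{Unif}(\Pi)\otimes\delta_0$ under every model. For small $\eta$, the separations thus persist at accuracy rescaled by $\eta$. In Theorem 3, the resulting bandit has coverage coefficient $2$ and optimal loss zero.

## 6 Conclusion

We determined how accurately $k$-wise comparisons can predict the sample complexity of offline decision making. For general decisions, the OEC is already optimal. For small decision spaces and for OPE, the gap decreases as $1/\log k$, and the hardest $k$-model subproblem attains it.

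We have not determined $\Gamma_k$ outside the ranges of Theorem 5. Our lower bounds also do not apply to quantities that mix more than $k$ models, such as the exact mutual information under a prior of full support. Theorem 5 shows that any sharper general theory must use information beyond $k$-model subproblems.

## Appendix A. Some Useful Results

**Lemma 1.** *Let $\Pi$ be finite, and let $X_1,\dots,X_j$ be independent random vectors in $[0,b]^\Pi$. Then*
$$\mathbb E\min_\pi\frac1j\sum_iX_i(\pi)\ge\frac12\min_\pi\frac1j\sum_i\mathbb EX_i(\pi)-\frac{b\log|\Pi|}j.$$

*Proof.* Scale so that $b=1$. Since $e^{-x}\le1-x/2$ on $[0,1]$, independence gives
$$\mathbb E\exp\Big(-\sum_iX_i(\pi)\Big)\le\exp\Big(-\frac12\sum_i\mathbb EX_i(\pi)\Big).\tag{2}$$
By Jensen's inequality, $\exp(-\mathbb E\min_\pi\sum_iX_i(\pi))$ is at most the sum over $\pi$ of the left side of (2). Take logarithms. ∎

**Lemma 2.** *Let $(w_i,J_i)_{i\le k}$ be i.i.d. in $[0,1]^2$, with $k\ge2$, and let $b=\min_{\pi\in[0,1]}\mathbb E[w_1|J_1-\pi|]$. Then*
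$$\mathbb E\min_\pi\frac1k\sum_iw_i|J_i-\pi|\ge\frac b2-\frac1k.$$

*Proof.* For every $\pi$, the triangle inequality gives $\sum_{i\ne j}w_iw_j|J_i-J_j|\le2(\sum_lw_l)\sum_iw_i|J_i-\pi|$. Hence
$$\min_\pi\sum_iw_i|J_i-\pi|\ge\sum_{i\ne j}\frac{w_iw_j|J_i-J_j|}{2(2+\sum_{l\ne i,j}w_l)}.$$
Let $\bar w=\mathbb Ew_1$. Conditioning on $(w_2,J_2)$ shows that $\mathbb E[w_1w_2|J_1-J_2|]\ge\bar wb$. Each denominator is independent of its numerator. By Jensen's inequality, the expectation in the lemma is therefore at least
$$\frac{(k-1)\bar wb}{2(2+(k-2)\bar w)}\ge\frac b2-\frac b{2+(k-2)\bar w}.$$
The last fraction is at most $1/k$ because $b\le\bar w\le1$. ∎

**Lemma 3 (Moment matching).** *Let $\alpha_0,\beta_0$ be probability measures on $[0,1]$, let $I\subseteq[0,1]$ be a closed interval of positive length, and let $s>0$. Suppose every polynomial $f$ of degree at most $k$ satisfies*
$$\Big|\int f\,d\beta_0-\int f\,d\alpha_0\Big|\le2s\max_I|f|.$$
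*Then there are probability measures $\alpha_1,\beta_1$ on $I$ such that*
$$\alpha=\frac{\alpha_0+s\alpha_1}{1+s}\quad\text{and}\quad\beta=\frac{\beta_0+s\beta_1}{1+s}$$
*have the same moments up to order $k$.*

*Proof.* By the Hahn–Banach and Riesz theorems, some signed measure $\sigma$ on $I$ of norm at most $2s$ agrees with $\beta_0-\alpha_0$ on these polynomials. Taking $f=1$ shows that $\sigma_+$ and $\sigma_-$ have equal mass, which is at most $s$. Add the same point mass in $I$ to both so that each has mass $s$. Call the results $s\alpha_1$ and $s\beta_1$, respectively. ∎

We also use Markov's inequality for polynomials: if $\deg f\le k$, then
$$\|f'\|\le2k^2\|f\|,\qquad\text{where }\|f\|=\max_{[0,1]}|f|.\tag{3}$$

## Appendix B. Missing Proof in Section 2

**Proof of Proposition 1.** Let $\delta$ be a minimax rule for $n$ samples. Given $\rho$, let $p$ be the law of its output on input $Y\sim\rho$. The pointwise inequality $\rho\le2P_M^n+2(\sqrt\rho-\sqrt{P_M^n})^2$ gives
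$$L(M,p)\le2R_n+2\mathsf H^2(\rho,P_M^n)$$
for every $M$. This proves the first claim.

For the second, let $M$ be the true model and $\hat M$ the maximum likelihood estimate from $nT$ samples. Markov's inequality for the square root of the likelihood ratio gives
$$\Pr(\hat M=M')\le\big(1-\tfrac12\mathsf H^2(P^n_{M'},P^n_M)\big)^T.$$
So $\Pr(\mathsf H^2(P^n_{\hat M},P^n_M)>u)\le\min\{1,me^{-Tu/2}\}$. Integrating yields $\mathbb E\,\mathsf H^2(P^n_{\hat M},P^n_M)\le2\log(em)/T$. Output the minimizer $p$ in the OEC at $\rho=P^n_{\hat M}$. Its loss is at most $\mathrm{OEC}_4^n+4\mathsf H^2(P^n_{\hat M},P^n_M)$. ∎

## Appendix C. Missing Proofs in Section 4

### C.1 Helper Lemmas

**Lemma 4.** *For any distribution $Q$ on $\mathcal X^n$ in place of $Q_t$, the value of (1) is at most $r$.*

*Proof.* Write $\tilde P_M=P_M^n\mathbf 1\{P_M^n\le KQ\}$. The rules form a compact convex set on which each truncated risk is convex and continuous. (For OPE, deterministic rules suffice by convexity of the loss.) By the minimax theorem, it is enough to show that $\sum_yb(y)\le r$ for every prior $\nu$, where
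$$b(y)=\min_\pi\mathbb E_{M\sim\nu}\big[\tilde P_M(y)L(M,\pi)\big].$$

Draw $M_1,\dots,M_k$ independently from $\nu$, and set
$$\hat b(y)=\min_\pi\frac1k\sum_i\tilde P_{M_i}(y)L(M_i,\pi).$$
Plugging in a minimax rule for $\{M_1,\dots,M_k\}$ shows that $\sum_y\hat b(y)\le R_n^{(k)}$.

Since $\tilde P_M(y)\le KQ(y)$, Lemma 1 gives
$$\mathbb E\hat b(y)\ge\frac{b(y)}2-\frac{KQ(y)c_\Pi}k.$$
For OPE, the same inequality follows from Lemma 2 with $w_i=\tilde P_{M_i}(y)/(KQ(y))$. It is trivial when $Q(y)=0$. Summing over $y$ gives $\sum_yb(y)\le2R_n^{(k)}+2Kc_\Pi/k=r$. ∎

Fix the true model $M$. Call round $t$ *covered* if $P_M^n(Y_t)\le KQ_t(Y_t)$, and let $V$ be the number of uncovered rounds.

**Lemma 5.** $\mathbb E\,k^{V/4}\le\sqrt m$.

*Proof.* Let $\xi_t=Q_t(Y_t)/P_M^n(Y_t)$, and let $I_t$ indicate that round $t$ is uncovered. We claim that
$$\sqrt{\xi_t}\,k^{I_t/4}\le\frac{1+\xi_t}2.$$
If $I_t=0$, this is the AM–GM inequality. If $I_t=1$, then $\xi_t<1/(4\sqrt k)$, so the left side is below $1/2$.

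Given the past, $\xi_t$ has mean at most one. Hence $\mathbb E[k^{V/4}\prod_t\sqrt{\xi_t}]\le1$. Bayes' rule gives
$$\prod_tQ_t(Y_t)=\frac1{|\mathcal M|}\sum_{M'}\prod_tP_{M'}^n(Y_t),$$
so $\prod_t\xi_t\ge1/m$, and the lemma follows. ∎

### C.2 Proof of Theorem 1

Let $\Sigma$ be the sum of $L(M,\pi_t)$ over covered rounds. Both $Q_t$ and $\delta_t$ are determined before $Y_t$ is drawn, so Lemma 4 gives $\mathbb E\Sigma\le Tr$. By Lemma 5,
$$\mathbb EV\le\frac{2\log m}{\log k},\qquad\Pr(V>u)\le\sqrt m\,k^{-u/4}.$$

(a) The loss is at most $(\Sigma+V)/T$.

(b) The trimmed counts sum to at least $T/2$. If $V\le T/(2D)$, the trimmed count of each decision is at most its count among covered rounds. The loss is then at most $2\Sigma/T$.

(c) At least $T/2$ of the $\pi_t$ are at least as far from $J(M)$ as the median is. If $V\le T/4$, at least $T/4$ of those rounds are covered. The loss is then at most $4\Sigma/T$.

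In (b) and (c), bound the loss by one on the complementary event. Taking expectations proves all three bounds. ∎

### C.3 Proof of Corollary 1

Assume $n=N_k(\varepsilon)$ is finite. The conditions on $k$ give $r\le3\varepsilon$ and $m^{-1/2}\le k^{-1/2}\le\varepsilon$. Theorem 1 then gives:

- risk at most $4\varepsilon$ from (a), with $T=\lceil2\log m/(\varepsilon\log k)\rceil$;
- risk at most $7\varepsilon$ from (b), with $T=\lceil8D\log m/\log k\rceil$;
- risk at most $13\varepsilon$ from (c), with $T=\lceil16\log m/\log k\rceil$.

The ceilings are absorbed because $\log m/\log k\ge1$. ∎

## Appendix D. Missing Proofs in Section 5

We use two observations throughout.

**Recognizing twins.** Suppose that, for each $S$ with $|S|\le k$, some statistic is sufficient for $S$ in both problems and has the same law under $P_M$ and $P'_M$ for all $M\in S$. Then the problems are $k$-twins. The kernel computes the statistic and resamples from the other problem's conditional law given it.

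**The Bayes bound.** Suppose $P_M=v_MU$ for a reference distribution $U$, and let $W_M$ be the product of $v_M$ over the $N$ samples. The uniform prior on $m$ models gives
$$R_N\ge\mathbb E_{U^N}\min_\pi\frac1m\sum_MW_ML(M,\pi).\tag{4}$$

### D.1 Proof of Theorem 2

**Construction.** Let $\mathcal M=\mathbb F_m$, and fix $B\subset\mathbb F_m$ of size $\gamma m$. Let $\Pi$ consist of the polynomials $f$ of degree less than $k$ with $|f^{-1}(B)|\ge\gamma m/2$. This set contains the constants in $B$ and has at most $m^k$ elements. Put $L(M,f)=\mathbf 1\{f(M)\in B\}$.

A sample is a function $g:\mathbb F_m\to\mathbb F_m$. Let $U$ be uniform on all functions, and $U'$ uniform on polynomials of degree less than $k$. Define
$$v_M(g)=\frac{\mathbf 1\{g(M)\notin B\}}{1-\gamma},\qquad P_M=v_MU,\qquad P'_M=v_MU'.$$

**Twins.** For $|S|\le k$, the restriction $g|_S$ is uniform under both $U$ and $U'$, by polynomial interpolation. For $M\in S$, the density $v_M$ is a function of $g|_S$. So $g|_S$ is sufficient and has the same law in both problems.

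**Easy twin.** Output the observed polynomial if it lies in $\Pi$, which incurs zero loss. Under $U'$, the count $|g^{-1}(B)|$ has mean $\gamma m$ and, by pairwise independence, variance $\gamma(1-\gamma)m$. Chebyshev's inequality gives $U'(g\notin\Pi)\le4(1-\gamma)/(\gamma m)$. Therefore $P'_M(g\notin\Pi)\le4/(\gamma m)$.

**Hard twin.** Under $U^N$, the $W_M$ are independent, have mean one, and are at most $(1-\gamma)^{-N}$. Every decision has average loss at least $\gamma/2$ over the models. Applying Lemma 1 to (4) gives the claim. ∎

### D.2 Proof of Theorem 3

**Moment matching.** Let $\tau=k^{-4}$ and $I=[\tau,1]$. If $\deg f\le k$ and $u\in[0,\tau]$, then (3) gives
$$|f(u)-f(\tau)|\le2k^{-2}\|f\|\le\|f\|/2.$$
Hence $\|f\|\le2\max_I|f|$, and so $|f(0)-f(\tau)|\le4k^{-2}\max_I|f|$. Apply Lemma 3 with $\alpha_0=\delta_\tau$, $\beta_0=\delta_0$ and $s=2/k^2$. The resulting $\alpha$ is supported on $[\tau,1]$, and $\beta((0,1])\le2/(k^2+2)\le1/k$.

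**Construction.** Let $J(M)=0$ for half the models and $J(M)=1$ for the rest. Put $\Pi=\{0,1\}$ and $L(M,\pi)=|J(M)-\pi|$. An estimate in $[0,1]$ has the same loss as the randomized decision with that mean, so the argument also covers OPE.

To sample under $M$, draw a hidden $\theta$ from $\alpha$ in the hard problem, or from $\beta$ in the easy one. Output a set $Z$ that contains $M$ and contains each other model independently with probability $\theta$.

**Twins.** In either problem, the probability of $Z$ under $M$ is $\mathbf 1\{M\in Z\}$ times a function of $|Z|$. So $Z\cap S$ is sufficient for $S$. Its law under $M\in S$ depends only on the first $|S|-1$ moments of $\theta$.

**Easy twin.** With probability at least $1-k^{-N}$, some sample is the singleton $\{M\}$, which identifies the model.

**Hard twin.** A sample can be simulated from a sample with $\theta\equiv\tau$. Draw $\theta\sim\alpha$ and add each missing model independently with probability $(\theta-\tau)/(1-\tau)$. It thus suffices to bound the risk when $\theta\equiv\tau$.

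In that case, let $U$ include every model independently with probability $\tau$, so that $v_M=\mathbf 1\{M\in Z\}/\tau$. The $W_M$ are independent, have mean one, and are at most $k^{4N}$. Each decision has average loss $1/2$. Lemma 1 and (4) give $R_N\ge1/4-k^{4N}(\log2)/m$. ∎

### D.3 Proof of Theorem 4

**Moment matching.** Let $\tau=k^{-7}$, and set
$$\alpha_0=\delta_\tau,\qquad\beta_0=(1-1/k)\delta_0+(1/k)\delta_{k\tau}.$$
Both have mean $\tau$, and $\beta_0$ has variance at most $k\tau^2$. For $\deg f\le k$, Taylor's theorem and two applications of (3) give
$$\Big|\int f\,d\beta_0-f(\tau)\Big|\le\tfrac12k\tau^2\|f''\|\le2k^5\tau^2\|f\|.$$
Apply Lemma 3 with $I=[0,1]$ and $s=k^5\tau^2=\tau/k^2$ to obtain $\alpha$ and $\beta$. Their common mean $p>0$ and the measure $\beta$ satisfy
$$(1+s)p\le\tau(1+k^{-2}),\qquad\beta((0,1])\le2/k.\tag{5}$$

**Construction.** Partition the models into equal groups $G_x$, indexed by $x\in\mathbb Z_d$. Let $\Pi=\mathbb Z_d$ and $L(M,\pi)=\mathbf 1\{M\in G_\pi\}$. The learner must name a group that does not contain the true model.

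For a measure $\omega$ on $[0,1]$ with mean $p_\omega>0$, define a reference distribution $U_\omega$ on pairs $(x,Z)$. Draw $x$ uniformly and $\theta\sim\omega$, then put each element of $G_x$ into $Z$ independently with probability $\theta$. Let $P_M^\omega=v_M^\omega U_\omega$, where
$$v_M^\omega(x,Z)=\begin{cases}1,&M\notin G_x,\\ \mathbf 1\{M\in Z\}/p_\omega,&M\in G_x.\end{cases}$$
Given $x$, this density has mean one. So $P_M^\omega$ is a distribution under which $x$ is uniform. The hard problem uses $\omega=\alpha$, and the easy one uses $\omega=\beta$.

**Twins.** Since $\alpha$ and $\beta$ have the same mean, $v_M^\alpha=v_M^\beta$. For $M\in S$, this density is a function of $(x,Z\cap S)$. The law of that pair under $U_\omega$ depends only on the first $|S|\le k$ moments of $\omega$.

**Easy twin.** Output $x$ if $Z$ is empty, and $x+1$ otherwise. If $M\in G_x$, then $Z$ contains $M$ and the loss is zero. Otherwise, a loss requires both $M\in G_{x+1}$ and $Z\ne\emptyset$. By (5), this has probability at most $2/(kd)\le1/k$.

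**Hard twin.** We have $U_\alpha\ge U_{\delta_\tau}/(1+s)$ pointwise. Together with (5) and $s\le k^{-2}$, this gives
$$P_M^\alpha\ge\frac{P_M^{\delta_\tau}}{1+k^{-2}}.$$
Let $R_N^0$ be the risk for $\omega=\delta_\tau$. Since $N\le k$,
$$R_N\ge(1+k^{-2})^{-N}R_N^0\ge R_N^0/2.$$

Put $\ell=\lfloor\log m/(14\log k)\rfloor$. The hypotheses give $\ell\ge\log_2d$, $\tau^{-\ell}\le\sqrt m$ and $N\le d(\ell+1)/6$. Let $E$ be the event that no value occurs more than $\ell$ times among $x_1,\dots,x_N$. Then
$$\Pr(E^c)\le d\binom N{\ell+1}d^{-(\ell+1)}\le d\,(e/6)^{\ell+1}\le1/2.$$

Under $U_{\delta_\tau}^N$, condition on any $x_1,\dots,x_N$ in $E$. The $W_M$ are then independent, have mean one, and are at most $\sqrt m$. By Lemma 1, the conditional expectation of the minimum in (4) is at least
$$\frac1{2d}-\frac{\log d}{\sqrt m}\ge\frac1{4d},$$
where we used $\sqrt m\ge d^7$. Thus $R_N^0\ge1/(8d)$ and $R_N\ge1/(16d)$. ∎

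### D.4 Proof of Theorem 5

The upper bounds follow from Example 1, and from Example 2 with Corollary 1.

For the lower bounds, suppose an easy twin has $R'_1\le\varepsilon$. Any coefficient satisfying Definition 2 equals one on it, and hence also on the hard twin. So $\Gamma_k$ is at least the hard twin's $N^\star(16\varepsilon)$.

1. Use Theorem 2 with $\gamma\in(128\varepsilon,256\varepsilon]$ a power of $1/2$. Since $m\ge\varepsilon^{-8}$, the number $\gamma m$ is an integer and $R'_1\le\varepsilon$. For $N\le\log m/(16\gamma)$, we have $(1-\gamma)^{-N}\le e^{2\gamma N}\le m^{1/8}$. Using $k\le\sqrt m$ and $\log m\le2m^{1/4}$,
$$R_N\ge32\varepsilon-2m^{-1/8}\ge30\varepsilon.$$
Hence $\Gamma_k\ge\log m/(4096\varepsilon)$.

2. Let $d$ be the largest power of two that is at most $\min\{D,1/(512\varepsilon)\}$. Then $d\ge2$. The range of $k$ ensures that Theorem 4 applies, that $1/k\le\varepsilon$, and that $k\ge d\log m$. Since $1/(16d)\ge32\varepsilon$, we get $\Gamma_k\ge d\log m/(84\log k)$.

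3. Use Theorem 3. Here $R'_1\le1/k\le\varepsilon$. For $N\le\log m/(8\log k)$, we have $R_N\ge1/4-m^{-1/2}>16\varepsilon$. Hence $\Gamma_k\ge\log m/(8\log k)$. ∎

## Appendix E. Extension: Interactive Decision Making

Suppose the learner adaptively chooses actions $a_i$ from a finite set $\mathcal A$, observes $o_i\sim P_M(\cdot\mid a_i)$, and finally outputs one of $D$ decisions. Define $R_N$ and $R_N^{(k)}$ over such strategies. The lower bounds of Section 5 are the case $|\mathcal A|=1$. The upper bounds also extend.

**Theorem 6.** *In the interactive setting, $R_{nT}$ satisfies bounds (a) and (b) of Theorem 1 with $c_\Pi=\log D+n\log|\mathcal A|$.*

*Proof.* For a transcript $y=(a_i,o_i)_{i\le n}$, put $P_M^n(y)=\prod_iP_M(o_i\mid a_i)$. For a strategy $\sigma$, let $\sigma(y,\pi)\in[0,1]$ be the probability that it plays $a_1,\dots,a_n,\pi$ when fed $o_1,\dots,o_n$. Under $M$, the law of $(y,\pi)$ is $\sigma(y,\pi)P_M^n(y)$. Every mixture $Q$ of the $P_M^n$ therefore satisfies
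$$\sum_{y,\pi}\sigma(y,\pi)Q(y)=1,\qquad\sum_{y,\pi}Q(y)=D|\mathcal A|^n.\tag{6}$$

We first extend Lemma 4 to such $Q$. Fix a prior $\nu$, draw $M_1,\dots,M_k$ from it, and let $\hat\sigma$ be a minimax strategy for these models. Define
$$F(y,\pi)=\frac{\mathbb E_\nu[\tilde P_M(y)L(M,\pi)]}{KQ(y)},$$
with $0/0=0$, and let $\hat F$ be the corresponding empirical average. By (2), $\mathbb Ee^{k(F/2-\hat F)}\le1$ at each $(y,\pi)$. Jensen's inequality, (6) and $\hat\sigma\le1$ give
$$k\,\mathbb E\sum_{y,\pi}\hat\sigma Q\,(F/2-\hat F)\le\log\mathbb E\sum_{y,\pi}\hat\sigma Q\,e^{k(F/2-\hat F)}\le c_\Pi.$$
Also $K\sum\hat\sigma Q\hat F\le R_n^{(k)}$. Hence some strategy has truncated Bayes risk $K\sum\sigma QF\le r$. By the minimax theorem, a single mixed strategy has truncated risk at most $r$ under every model.

In block $t$, run this strategy for $Q=Q_t$. Lemma 5 holds unchanged: the posterior does not depend on the strategy factors, and (6) shows that $\xi_t$ has conditional mean at most one. The argument of Appendix C.2 completes the proof. ∎

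Unlike in the offline case, some dependence of $c_\Pi$ on $n$ is necessary. In a noiseless $m$-armed bandit with one rewarding arm, $k$ pulls solve every $k$-model subproblem, while the full problem needs $\Omega(m)$ pulls.
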